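# Monotone and Rate-Optimal Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is *monotone* if, for every data distribution, its expected risk never rises when one more training example is added. Bousquet et al. (2022) showed that under the zero-one loss any learner can be made monotone at an additive cost of $O(\sqrt{\ln n/n})$. They left open whether other losses admit such a conversion, and whether monotone learners can attain optimal rates. We answer both questions using an update rule that Freeman et al. (2020) derived from wagering mechanisms to keep forecasters honest. For bounded losses whose predictions can be discretized, we give a black-box conversion that also preserves fast rates, up to a logarithmic factor. For finitely many predictions we remove that factor, which yields monotone learners with the optimal realizable and agnostic PAC sample complexities. Finally, we exhibit a bounded loss for which no conversion exists.

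## 1 Introduction

We consider a learner who receives $n$ independent examples from an unknown distribution and returns a predictor. Her expected risk, as a function of $n$, is her *learning curve*. The usual goal is to bring this curve down to the best achievable risk as quickly as possible.

But must the curve go down at every step? Devroye, Györfi, and Lugosi [6] asked whether any universally consistent classification rule has this property. Viering, Mey, and Loog [20] raised the question for learning problems in general, and showed that empirical risk minimization fails it in simple classification and regression tasks [14].

A learner whose curve never rises, for any distribution, is called *monotone*. Someone who pays for additional data would like this guarantee, and convergence bounds do not provide it. Bousquet et al. [3] proved that in classification with the zero-one loss, every learner can be converted into a monotone one, at the cost of a constant factor in sample size and an additive $O(\sqrt{\ln n/n})$ in risk. Their construction is tailored to that loss. Its additive term exceeds the optimal agnostic rate $\sqrt{d/n}$ for a class of fixed VC dimension $d$, and is far above the optimal realizable rate $d/n$. They left two questions open. Which other losses admit a conversion? Can a monotone learner be rate-optimal?

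We approach these questions through incentive-compatible online learning. Freeman, Pennock, Podimata, and Vaughan [7] let experts wager their selection probabilities in a budget-balanced mechanism. The resulting Weighted-Score Update (WSU) is a no-regret algorithm whose next weights are *affine* in the current losses, which is why experts gain nothing by misreporting. Affinity also means that the expected update on a random example equals the update on the true risks. Each example therefore helps in expectation, with no error term.

We obtain the following results, all for randomized predictors.

- For any bounded loss and any countable class, WSU itself is monotone and consistent (Section 3). It is monotone in a stronger sense as well: the next example helps in expectation whatever the earlier examples were.
- For any bounded supervised loss, every learner with discretized predictions can be made monotone in this stronger sense (Section 4). The cost adapts to the noise. For bounded least-squares regression, it is a constant factor in the excess risk plus $O(\ln n/n)$.
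- With finitely many predictions, every learner can be made monotone without the logarithm (Section 5). This gives monotone PAC learners with the optimal sample complexities $O((d+\ln(1/\delta))/\epsilon)$ and $O((d+\ln(1/\delta))/\epsilon^2)$.

Section 6 shows that some restriction on the loss is necessary, that the optimal learners must in general be improper, and that they cannot have the stronger form of monotonicity.

**Related Work.** Pestov [17] gave the first monotone, universally consistent rule for binary classification. Mhammedi [15] treats general bounded losses, obtaining monotonicity with high probability, and in expectation up to an additive term. Exact monotonicity is also known for particular estimators in particular models [16, 18]. The closest work is that of Bousquet et al. [3], whose conversion is the best we know of. We borrow three of its devices: geometrically growing epochs, cyclic shifts of a hypothesis, and a comparison that favors the incumbent hypothesis.

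WSU is built from the wagering mechanisms of Lambert et al. [13] and is a relative of Prod [4]. The follow-up work we know of concerns strategic experts and bandit feedback [8, 11, 21]. The one-step identity in Lemma 3.1 is classical in another form. It is the reason that Cross's reinforcement rule [5] is "absolutely expedient," a property known to require affine updates [2, 12]. Our contribution is to carry it to hypotheses produced by an arbitrary learner, and to do so at optimal rates.

## 2 Model and Preliminaries

Examples $z$ are drawn independently from a distribution $D$. A hypothesis $h$ suffers loss $\ell(h,z)\in[0,1]$ and has risk $L(h)=\mathbb E_{z\sim D}\,\ell(h,z)$. A *predictor* is a probability distribution over hypotheses, and its loss and risk are the corresponding averages. All maps are assumed measurable.

A *learner* $M$ maps each finite sequence of examples, including the empty one, to a predictor. Its learning curve is $R_M(n)=\mathbb E\,L(M(S_n))$, where $S_n\sim D^n$. Drawing a single hypothesis from the predictor leaves this curve unchanged.

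**Definition 2.1 (Monotonicity).** A learner $M$ is *monotone* if $R_M(n+1)\le R_M(n)$ for every $D$ and every $n\ge0$. It is *strongly monotone* if, for every $D$ and every finite sequence $S$,
$$\mathbb E_{z\sim D}\,L(M(S,z))\le L(M(S)).$$

Averaging over $S$ shows that the second property implies the first. Exponential weights satisfy neither.

**Example 2.1.** Start two hypotheses at equal weight, multiply each weight by $e^{-\eta\ell(h,z)}$ for some $\eta>0$, and normalize. Let $X=\ell(h_2,z)-\ell(h_1,z)$ equal $1$ with probability $p$ and $-1/2$ otherwise. The first example changes the weight of $h_1$ by $\frac12\tanh(\eta X/2)$. At $p=1/3$ the risks are equal, and the expected change is
$$\tfrac16\big(\tanh(\eta/2)-2\tanh(\eta/4)\big)<0.$$
For $p$ slightly above $1/3$, $h_1$ is strictly better and still loses weight in expectation. Hence $R(1)>R(0)$.

In a *supervised* problem, $z=(x,y)$, the hypotheses are all measurable maps from features $x$ to a set $\mathcal V$ of predictions, and $\ell(h,z)$ depends only on $h(x)$ and $y$. We identify predictors that induce the same distribution of predictions at every $x$.

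Suppose that $h$ takes values in a fixed set of $q$ predictions. Order this set cyclically, and let the *shift* $h^{(j)}$ predict the element $j$ places after $h(x)$. At each $x$ the shifts make every prediction exactly once. So if $\nu$ is the predictor that guesses uniformly from the set, then the mixture identity
$$\nu=\frac1q\sum_{j=0}^{q-1}h^{(j)} \tag{1}$$
holds for every such $h$.

Our main tool comes from wagering. In the Weighted Score Wagering Mechanism [13], agents place wagers $w_i$ summing to one and suffer losses $\ell_i\in[0,1]$. Agent $i$ then receives
$$w_i\Big(1-\ell_i+\sum_jw_j\ell_j\Big).$$
These payments are nonnegative, sum to one, and are affine in the losses.

## 3 The Fixed-Class Setting

We begin with a finite or countable list of predictors $P_1,P_2,\dots$, fixed in advance, which we call experts. The loss is arbitrary, and the problem need not be supervised.

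Let $\pi_t$ be the distribution over experts before example $z_t$ arrives. Write $\ell_{i,t}=\ell(P_i,z_t)$ and $\tilde\ell_{i,t}=\ell_{i,t}-\sum_j\pi_{j,t}\ell_{j,t}$. In WSU [7], every expert enters the wagering mechanism with a fraction $\eta_t\in[0,1/2]$ of his weight. This gives
$$\pi_{i,t+1}=\pi_{i,t}\,(1-\eta_t\tilde\ell_{i,t}). \tag{2}$$
We call $\eta_t$ the *stake*. It may depend on earlier examples, but not on $z_t$. By budget balance, $\pi_{t+1}$ is a distribution, so the normalization in Example 2.1 is not needed. We identify $\pi_t$ with the mixture $\sum_i\pi_{i,t}P_i$.

**Lemma 3.1 (Improvement).** For any history,
$$\mathbb E_{z_t\sim D}\,L(\pi_{t+1})=L(\pi_t)-\eta_t\operatorname{Var}_{i\sim\pi_t}\big(L(P_i)\big).$$

*Proof.* Since (2) is affine in the losses, $\mathbb E\,\pi_{i,t+1}=\pi_{i,t}\big(1-\eta_t(L(P_i)-L(\pi_t))\big)$. Multiply by $L(P_i)$ and sum over $i$. ∎

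A regret bound normally controls only the average of the iterates. Monotonicity transfers it to the last one.

**Theorem 3.1.** Fix positive initial weights and positive stakes $\eta_1,\eta_2,\ldots\le 1/2$. The learner $M$ that returns $\pi_{n+1}$ after $n$ examples is strongly monotone. For every expert $i$ and every $n\ge1$,
$$R_M(n)\le L(P_i)+\frac{\ln(1/\pi_{i,1})+\sum_{t\le n}\eta_t^2}{\sum_{t\le n}\eta_t}.$$

*Proof.* Strong monotonicity follows from Lemma 3.1. For the bound we use the regret argument of [7]. Since $\ln(1-x)\ge-x-x^2$ for $x\le1/2$,
$$0\ge\ln\pi_{i,n+1}\ge\ln\pi_{i,1}-\sum_{t\le n}\eta_t\tilde\ell_{i,t}-\sum_{t\le n}\eta_t^2.$$
Take expectations. For $t\le n$, monotonicity gives
$$-\mathbb E\,\tilde\ell_{i,t}=R_M(t-1)-L(P_i)\ge R_M(n)-L(P_i),$$
and the claim follows. ∎

With $\eta_t=1/(2\sqrt t)$, the curve decreases to $\inf_iL(P_i)$. A suitable countable class (Appendix A.2) then gives universal consistency.

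**Corollary 3.1.** Consider a supervised problem whose feature and prediction spaces are separable metric spaces, and whose loss is bounded and continuous in the prediction. There is a strongly monotone learner whose curve converges to the Bayes risk for every $D$.

The later sections also need to compare two weights.

**Lemma 3.2 (Odds).** Let $X=\ell_{j,t}-\ell_{i,t}$. Then
$$\frac{\pi_{j,t+1}}{\pi_{i,t+1}}\le\frac{\pi_{j,t}}{\pi_{i,t}}\Big(1-\eta_tX+2\eta_t^2\,|X|\,|\tilde\ell_{i,t}|\Big).$$

*Proof.* By (2), the ratio is multiplied by
$$1-\frac{\eta_tX}{1-\eta_t\tilde\ell_{i,t}}=1-\eta_tX-\frac{\eta_t^2X\tilde\ell_{i,t}}{1-\eta_t\tilde\ell_{i,t}},$$
and the denominator is at least $1/2$. ∎

## 4 The Black-Box Setting

We now turn to supervised problems and compete with an arbitrary learner $A$. We take $A$ to be deterministic and to return a single hypothesis; otherwise, condition on its coins. We assume that on $m$ examples it uses only predictions from a set $\mathcal V_m$ of size $q_m\ge2$, fixed in advance. If predictions lie in $[0,1]$ and the loss is Lipschitz, for instance, rounding gives $q_m=m+1$ at a cost of $O(1/m)$ in risk.

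A natural plan is to retrain $A$ periodically and enter each new hypothesis as an expert. However, a new expert needs positive weight to wager, and giving weight to an untested hypothesis can raise the risk.

Identity (1) removes this difficulty. Weight placed on uniform guessing is already, in part, weight on every hypothesis that $A$ could return. We therefore keep a reserve of uniform guessing and pay each newcomer out of it. Let $\nu_m$ guess uniformly from $\mathcal V_m$.

> **Algorithm 1: WSU with a Reserve.**
>
> The output at all times is the sum of a *pool* and a *reserve*. Initially the pool is empty and the reserve is $\sum_{m=2,4,8,\dots}\nu_m/m$.
>
> For $m=2,4,8,\dots$:
>
> 1. Run $A$ on $m$ fresh examples to obtain $h$.
> 2. Move $\nu_m/m$ from the reserve to the pool, which now has mass $1-1/m$. Using (1), write the normalized pool as $\alpha h+(1-\alpha)Q$, where $\alpha=1/(q_m(m-1))$ and $Q$ is a predictor.
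> 3. Let $\hat\sigma^2$ be the average of $(\ell(Q,z)-\ell(h,z))^2$ on $m$ fresh examples. Set $\tau=\sqrt{\ln(q_mm)/m}$ and $\eta=\tau/(\hat\sigma+2\tau)$.
> 4. On $m$ fresh examples, update the pool by WSU with experts $h$ and $Q$, initial weights $(\alpha,1-\alpha)$, and stake $\eta$.

To state fast rates we use a standard noise condition. Let $B\ge1$ and $\beta\in[0,1]$. We say that $D$ is *$(B,\beta)$-Bernstein* if there is a $[0,1]$-valued function $\ell^*$, with mean $L^*$, such that every hypothesis $h$ satisfies $L(h)\ge L^*$ and
$$\mathbb E\big(\ell(h,z)-\ell^*(z)\big)^2\le B\,(L(h)-L^*)^\beta. \tag{3}$$
By Jensen's inequality, (3) extends to all predictors. Every distribution satisfies the condition with $\ell^*=0$ and $B=\beta=1$, so the next theorem always applies. The algorithm does not know $B$, $\beta$, or $\ell^*$.

**Theorem 4.1.** The learner $M$ of Algorithm 1 is strongly monotone. Suppose that $D$ is $(B,\beta)$-Bernstein, and let $m$ be any power of two with $2\le m\le n/6$. Then
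$$R_M(n)\le R_A(m)+16\,\rho^{1-\beta/2}\big(R_A(m)-L^*\big)^{\beta/2}+259\,\rho,$$
where $\rho=\big(B\ln(q_mm)/m\big)^{1/(2-\beta)}$.

The main step is to show that a newcomer who is noticeably better than the rest of the pool wins nearly all of it. Fix an epoch and condition on everything up to the end of Step 2. Let
$$X=\ell(Q,z)-\ell(h,z),\qquad \Delta=\mathbb EX,\qquad \sigma^2=\mathbb EX^2.$$

**Lemma 4.1.** If $\Delta\ge4\tau(\sigma+3\tau)$, then the expected weight of $Q$ at the end of Step 4 is at most $2/m$.

*Proof.* Apply Lemma A.1 to the variables $X^2$. Except with probability $2e^{-m\tau^2}=2/(q_mm)\le1/m$, we have $|\hat\sigma-\sigma|\le\tau$. Fix such an outcome of Step 3. Then
$$\frac{\tau}{\sigma+3\tau}\le\eta\le\frac{\tau}{\sigma+\tau}.$$
The upper bound gives $2\eta\sigma^2\le2\tau\sigma\le\Delta/2$, and the lower bound gives $\eta\Delta\ge4\tau^2$.

With two experts, the relative loss of $h$ is at most $|X|$ in absolute value. By Lemma 3.2, each example multiplies the odds of $Q$ against $h$ by a factor whose conditional expectation is at most
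$$1-\eta\Delta+2\eta^2\sigma^2\le1-\eta\Delta/2\le e^{-2\tau^2}.$$
The odds start below $q_mm$, so their final expectation is at most $q_mm\,e^{-2m\tau^2}\le1/m$. The weight of $Q$ is at most its odds. Adding the failure probability completes the proof. ∎

*Proof of Theorem 4.1.* Steps 1–3 do not change the output. In Step 4 the reserve is constant, and the experts and the stake $\eta\le1/2$ are determined by earlier examples. Strong monotonicity follows from Lemma 3.1.

For the risk bound we may assume $\rho\le1$, since otherwise it is trivial. Then
$$\tau\sqrt B=\rho^{1-\beta/2}\qquad\text{and}\qquad 1/m\le\tau^2\le\rho.$$
Epoch $m$ ends after fewer than $6m$ examples. By monotonicity, it suffices to bound the expected risk at that time.

The normalized pool then has risk $L(h)$ plus $\Delta$ times the weight of $Q$. If $\Delta\le0$, this is at most $L(h)$. If $\Delta\ge4\tau(\sigma+3\tau)$, its expectation is at most $L(h)+2/m$ by Lemma 4.1.

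In the remaining case, $0<\Delta<4\tau\sigma+12\tau^2$, and the risk is at most $L(h)+\Delta$. Let $\varepsilon=L(h)-L^*$. By (3) and the triangle inequality,
$$\sigma\le\sqrt B\big(\varepsilon^{\beta/2}+(\varepsilon+\Delta)^{\beta/2}\big)\le2\sqrt B\big(\varepsilon^{\beta/2}+\Delta^{\beta/2}\big).$$
Therefore
$$\Delta\le8\rho^{1-\beta/2}\varepsilon^{\beta/2}+8\Delta(\rho/\Delta)^{1-\beta/2}+12\rho.$$
Either $\Delta\le256\rho$, or the middle term is at most $\Delta/2$. Both possibilities give
$$\Delta\le16\rho^{1-\beta/2}\varepsilon^{\beta/2}+256\rho.$$

The reserve has mass $1/m$. In all cases, the conditional expected risk of the output is thus at most
$$L(h)+16\rho^{1-\beta/2}\varepsilon^{\beta/2}+256\rho+3/m.$$
Take expectations, apply Jensen's inequality to $\varepsilon^{\beta/2}$, and use $3/m\le3\rho$. ∎

Taking $\ell^*=0$ shows that, for every bounded loss and every distribution,
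$$R_M(n)\le R_A(m)+O\left(\sqrt{\frac{R_A(m)\ln(q_mm)}{m}}+\frac{\ln(q_mm)}{m}\right).$$

For the squared loss on $[0,1]$, let $\ell^*$ be the loss of the regression function $f^*$. Then $(\ell(h,z)-\ell^*(z))^2\le4(h(x)-f^*(x))^2$, so (3) holds with $B=4$ and $\beta=1$. After rounding, any learner $A$ yields a strongly monotone $M$ with
$$R_M(n)-L^*\le2\big(R_A(m)-L^*\big)+O(\ln m/m).$$
Every rate $n^{-\gamma}$ with $\gamma<1$ is therefore preserved, including the minimax rates of nonparametric regression [19].

## 5 Optimal Rates

In this section the prediction set has a fixed finite size $q\ge2$, and the bounded loss is arbitrary. All constants depend only on $q$. We remove the logarithm from the bound above. In exchange, we settle for ordinary monotonicity, which Theorem 6.3 shows to be unavoidable.

**Theorem 5.1.** There is a constant $C$ such that every learner $A$ can be converted into a monotone learner $M$ with the following property. For each $n\ge1$ there is a block $S'$ of at least $n/C$ examples, at fixed positions in $S_n$, such that for every $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
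$$\sqrt{L(M(S_n))}\le\sqrt{L(A(S'))}+C\sqrt{\frac{\ln(2/\delta)}{n}}.$$

The logarithm in Theorem 4.1 arises because a newcomer starts with weight of order $1/m$. To avoid it, we let a newcomer replace the incumbent outright after a statistical test. The test sometimes errs, and the expected damage must be offset by a guaranteed improvement.

We obtain that improvement by averaging WSU over all stakes between zero and the well-tuned value. The runs with small stakes learn slowly, so they leave some risk in place. The amount is of the order of the optimal rate, and the next epoch recovers enough of it to cover the errors of its test.

By (1), the shifts of any hypothesis $f$ have average risk $L_0=L(\nu)$. Define
$$r(f)=\min_jL(f^{(j)}),\qquad b(f)=L_0-r(f),\qquad w_m(f)=\frac{\sqrt{1+m\,r(f)}}{m}.$$
Here $b(f)$ is the advantage of the best shift over guessing, and $w_m(f)$ is the accuracy with which $m$ examples measure its risk. Let $\hat r(f)$ denote the smallest empirical loss of a shift of $f$ on the block in question. Set $\xi_0=1+\sqrt{\ln(8q)}$.

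> **Algorithm 2: WSU with Spread Stakes**, with an integer parameter $\kappa\ge2$.
>
> Let $f_0$ be any hypothesis, and let the initial output be $\nu$. For $k=1,2,\dots$, with $m=\kappa^k$:
>
> 1. Run $A$ on $m$ fresh examples to obtain $h_k$.
> 2. On $m$ fresh examples, test whether $\sqrt{m\hat r(h_k)}<\sqrt{m\hat r(f_{k-1})}-2\xi_0$. If so, set $f_k=h_k$. Otherwise, set $f_k=f_{k-1}$.
> 3. Compute $\mathrm{Spread}(f_k,m)$. When it finishes, make it the new output.
>
> $\mathrm{Spread}(f,m)$:
>
> 1. On $m$ fresh examples, set $\bar\eta=1/\big(8\sqrt{1+m\hat r(f)}\big)$.
> 2. Take one more block of $m$ fresh examples. Let $\pi^\eta$ be the result of running WSU on it, with the $q$ shifts of $f$ as experts, uniform initial weights, and stake $\eta$.
> 3. Return the mixture $\frac1{\bar\eta}\int_0^{\bar\eta}\pi^\eta\,d\eta$.

To sample from this mixture, it suffices to draw $\eta$ and run WSU once.

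We first analyze $\mathrm{Spread}(f,m)$ for a fixed $f$, writing $r$, $b$, and $w$ for $r(f)$, $b(f)$, and $w_m(f)$. Its two blocks give $2q$ empirical losses $\hat L$ of shifts of $f$. Let $\xi$ be one plus the largest of the corresponding deviations $|\sqrt{m\hat L}-\sqrt{mL}|$. By Lemma A.1,
$$\Pr(\xi>1+t)\le4q\,e^{-t^2}. \tag{4}$$
In particular, $\mathbb E\,\xi^2=O(1)$, and $\xi\le\xi_0$ with probability at least $1/2$.

Let $s=mw=\sqrt{1+mr}$ and $\hat s=1/(8\bar\eta)$. The map $x\mapsto\sqrt{1+x^2}$ is 1-Lipschitz, so $|\hat s-s|\le\xi-1$. Since $s,\hat s\ge1$, each is at most $\xi$ times the other. Hence
$$\frac1{8\xi mw}\le\bar\eta\le\frac{\xi}{8mw}. \tag{5}$$

**Lemma 5.1 (Accuracy).** There is a constant $C_1$ such that $P=\mathrm{Spread}(f,m)$ always satisfies
$$\sqrt{mL(P)}\le\sqrt{mr}+C_1\xi.$$

*Proof.* Let $i$ be a shift of risk $r$. Write $u=mr$ and $v_j=m(L(f^{(j)})-r)$, and let $T_j$ be the total loss of shift $j$ on the second block. In Lemma 3.2, bound $|\tilde\ell_{i,t}|$ by $1$ and $|X|$ by $\ell_{j,t}+\ell_{i,t}$. For every $\eta\le\bar\eta$, this gives
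$$\pi^\eta_j\le\pi^\eta_j/\pi^\eta_i\le\exp\Big(-\eta\big[(1-2\eta)T_j-(1+2\eta)T_i\big]\Big).$$
By the definition of $\xi$,
$$T_j\ge u+v_j-2\xi(\sqrt u+\sqrt{v_j}),\qquad T_i\le u+2\xi\sqrt u+\xi^2.$$
Since $\eta\le1/8$, the bracket is at least
$$\tfrac34v_j-4\eta u-\tfrac92\xi\sqrt u-2\xi\sqrt{v_j}-\tfrac54\xi^2.$$
By (5) and $mw\ge\sqrt u$, we have $4\eta u\le\xi\sqrt u/2$. Also, $2\xi\sqrt{v_j}\le v_j/4+4\xi^2$. The bracket is therefore at least $v_j/2-5\xi\sqrt u-6\xi^2$.

Let $\bar v=20\xi\sqrt u+24\xi^2$. If $v_j\ge\bar v$, the bracket is at least $v_j/4$. The weight of shift $j$ in $P$ is then at most
$$\frac1{\bar\eta}\int_0^\infty e^{-\eta v_j/4}\,d\eta=\frac{32\hat s}{v_j}\le\frac{32(\sqrt u+\xi)}{v_j}.$$
The other shifts together contribute at most $\bar v$ to $m(L(P)-r)$. With $C_1=24+32q$, and using $\xi\ge1$, we conclude that
$$mL(P)\le u+\bar v+32q(\sqrt u+\xi)\le(\sqrt u+C_1\xi)^2.\qquad∎$$

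Next we bound, from both sides, the expected gain over guessing,
$$G_m(f)=L_0-\mathbb E\,L(\mathrm{Spread}(f,m)).$$

**Lemma 5.2 (Gain).** There are constants $c\in(0,1]$ and $C_2\ge1$ such that
$$c\min\Big\{b,\frac{b^2}{w}\Big\}\le G_m(f)\le\min\Big\{\frac{C_2b^2}{w},\ b-c\min\{b,w\}\Big\}.$$

*Proof.* If $b=0$, all shifts have the same risk and $G_m(f)=0$. Assume $b>0$. The shifts exceed $r$ by $b$ on average, so the best and the worst differ in risk by at least $b$ and at most $qb$.

For a fixed stake $\eta$, let $g(\eta)=L_0-\mathbb E\,L(\pi^\eta)$. By Lemma 3.1,
$$g(\eta)=\eta\sum_{t=1}^m\mathbb E\operatorname{Var}_{j\sim\pi_t}\big(L(f^{(j)})\big). \tag{6}$$
No mixture of shifts has risk below $r$, so
$$0\le g(\eta)\le\min\{b,\ \eta mq^2b^2\}.$$
The two blocks are independent, and therefore
$$G_m(f)=\mathbb E\Big[\frac1{\bar\eta}\int_0^{\bar\eta}g(\eta)\,d\eta\Big].$$
Let $\mathcal E$ be the event that $1/(8\xi_0mw)\le\bar\eta\le\xi_0/(8mw)$. By (4) and (5), it has probability at least $1/2$.

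*Upper bounds.* By (5), $G_m(f)\le mq^2b^2\,\mathbb E\bar\eta=O(b^2/w)$, which is the first bound. For the second, note that $g(\eta)\le b/2$ whenever $\eta\le1/(2mq^2b)$. On $\mathcal E$, these stakes make up at least a fraction $\min\{1,4w/(q^2\xi_0b)\}$ of $[0,\bar\eta]$. Since $g\le b$ everywhere,
$$b-G_m(f)\ge\frac b4\min\Big\{1,\frac{4w}{q^2\xi_0b}\Big\}.$$

*Lower bound.* Both $\sqrt{r/m}$ and $1/m$ are at most $w$. Squaring Lemma 5.1 and taking expectations thus gives $b-G_m(f)\le C_3w$ for a constant $C_3$. If $b\ge2C_3w$, then $G_m(f)\ge b/2$ and we are done.

Suppose instead that $b<2C_3w$. We show that the weights stay close to uniform when the stake is small. Each increment of $\pi_{j,t}$ has conditional mean at most $\eta qb$ in absolute value. Its conditional second moment is at most $2\eta^2(r+qb)$, because
$$\tilde\ell_{j,t}^2\le\ell_{j,t}+\sum_i\pi_{i,t}\ell_{i,t}.$$
Separating the conditional means from the martingale part, we get, for $t\le m$,
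$$\mathbb E\,|\pi_{j,t}-1/q|\le\eta mqb+\eta\sqrt{2m(r+qb)}\le C_4\,\eta mw$$
for a constant $C_4$. The last step uses $b<2C_3w$, $mr\le(mw)^2$, and $mw\ge1$.

Let $\eta^*=1/(4q^2C_4mw)$, and let $i$ and $j$ be the best and worst shifts. For stakes $\eta\le\eta^*$,
$$\mathbb E[\pi_{i,t}\pi_{j,t}]\ge\frac1{q^2}-\mathbb E\Big|\pi_{i,t}-\frac1q\Big|-\mathbb E\Big|\pi_{j,t}-\frac1q\Big|\ge\frac1{2q^2}.$$
The variance in (6) is at least $\pi_{i,t}\pi_{j,t}b^2$, so $g(\eta)\ge\eta mb^2/(2q^2)$ for these stakes. Since $g\ge0$ for all other stakes,
$$\frac1{\bar\eta}\int_0^{\bar\eta}g(\eta)\,d\eta\ge\frac{\min\{\bar\eta,\eta^*\}^2}{\bar\eta}\cdot\frac{mb^2}{4q^2}.$$
On $\mathcal E$, both $\bar\eta$ and $\eta^*$ are within constant factors of $1/(mw)$. The right side is then $\Omega(b^2/w)$, as required. ∎

None of the constants so far depends on $\kappa$. We are therefore free to choose $\kappa$ last.

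*Proof of Theorem 5.1.* Consider epoch $k$, and condition on all earlier epochs. Define $\xi'$ in the same way as $\xi$, from the $2q$ empirical losses used by the test in Step 2. It also satisfies (4). When $\xi'\le\xi_0$, the test accepts $h_k$ only if $r(h_k)<r(f_{k-1})$. Hence
$$\Pr\big(r(f_k)\le r(f_{k-1})\big)\ge1/2. \tag{7}$$
Whichever way the test goes, $\sqrt{m\,r(f_k)}$ exceeds the smaller of the two candidates' values by at most $2\xi'+2\xi_0$. By Lemma 5.1, the new output $P_k$ satisfies
$$\sqrt{L(P_k)}\le\sqrt{\min\{r(h_k),r(f_{k-1})\}}+\frac{2\xi'+2\xi_0+C_1\xi}{\sqrt m}. \tag{8}$$

*Risk bound.* If epoch $k\ge1$ is the last one completed by time $n$, then $\kappa^k\ge n/(8\kappa)$. Let $S'$ be its training block, so that $r(h_k)\le L(A(S'))$. By (4), the numerator in (8) is $O(\sqrt{\ln(2/\delta)})$ with probability at least $1-\delta$. This proves the bound. If no epoch has been completed, then $n<4\kappa$, and the bound holds trivially with $S'=S_n$ and $C$ large.

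*Monotonicity.* The output changes only at the end of an epoch. Its expected risk is $L_0$ initially, and $L_0-\mathbb E\,G_{\kappa^k}(f_k)$ after epoch $k$. Gains are nonnegative, so the first change does no harm.

For the later changes, condition on $f=f_k$, and write $f'=f_{k+1}$ and $m=\kappa^k$. It suffices to prove
$$\mathbb E\,G_{\kappa m}(f')\ge G_m(f). \tag{9}$$
Let $b=b(f)$, $w=w_m(f)$, and $w'=w_{\kappa m}(f)$. By definition, $w'\le w/\sqrt\kappa$. Squaring (8) for epoch $k+1$ and taking expectations gives
$$\mathbb E\,G_{\kappa m}(f')\ge b-C_5w', \tag{10}$$
where the constant $C_5\ge1$ does not depend on $\kappa$. Choose $\kappa$ so that $\sqrt\kappa\ge2C_2C_5/c^2$. There are two cases.

First, suppose that $b\ge C_5w'/c$. We also have $w\ge\sqrt\kappa\,w'\ge C_5w'/c$. Lemma 5.2 then gives $G_m(f)\le b-C_5w'$, and (9) follows from (10).

Second, suppose that $b<C_5w'/c$. By (7), with probability at least $1/2$ we have both $b(f')\ge b$ and $w_{\kappa m}(f')\le w'$. Otherwise the gain is still nonnegative. By Lemma 5.2,
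$$\mathbb E\,G_{\kappa m}(f')\ge\frac c2\min\Big\{b,\frac{b^2}{w'}\Big\}\ge\frac{c^2}{2C_5}\cdot\frac{b^2}{w'}\ge\frac{c^2\sqrt\kappa}{2C_5}\cdot\frac{b^2}{w}\ge\frac{C_2b^2}{w}\ge G_m(f).$$
This proves (9). ∎

Now consider binary classification with a class of VC dimension $d\ge1$. We use two known guarantees, each holding with probability $1-\delta$ on $m$ examples. If $D$ is realizable, Hanneke's learner has risk $O((d+\ln(1/\delta))/m)$ [9]. For every $D$, empirical risk minimization comes within $O(\sqrt{(d+\ln(1/\delta))/m})$ of the best risk in the class [1]. Both rates are optimal [1]. Extend the first learner arbitrarily to non-realizable samples, and apply Theorem 5.1 to each with $q=2$.

**Corollary 5.1.** Every class of VC dimension $d$ has a monotone learner with realizable sample complexity $O((d+\ln(1/\delta))/\epsilon)$, and a monotone learner with agnostic sample complexity $O((d+\ln(1/\delta))/\epsilon^2)$. The constants are absolute. Both learners are monotone for all distributions, and neither needs to know $\epsilon$ or $\delta$.

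## 6 Limits of Monotonicity

Our results have three restrictions. They depend on the number of predictions, the black-box learners are improper, and the optimal learner is not strongly monotone. We show that none of these can be removed entirely.

First, the term $\sqrt{\ln q/n}$ in Section 4 is necessary.

**Theorem 6.1.** For every $q\ge4$ there is a supervised problem with $q$ predictions, and a learner $A$, with the following property. For every monotone $M$ and every $n\ge1$, some $D$ satisfies, for all $m\ge1$,
$$R_M(n)\ge R_A(m)+\tfrac14\min\big\{1,\sqrt{\ln(q/4)/n}\big\}.$$

*Proof.* There are no features, and an outcome is a pair $(\theta,y)\in[q]\times\{0,1\}$. Predicting $\theta$ costs $y$, and every other prediction costs $1/2$. Let $A$ predict the value of $\theta$ in its first example.

Fix a $\theta$ to which $M$ initially gives weight at most $1/q$. Let every example carry this $\theta$, with $y\sim\mathrm{Bern}(p)$. If $u_n(p)$ is the expected weight of $\theta$ after $n$ examples, then
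$$R_A(m)=p,\qquad R_M(n)=\tfrac12+u_n(p)\big(p-\tfrac12\big).$$
For $p>1/2$, monotonicity forces $u_n(p)\le1/q$. By continuity, $u_n(1/2)\le1/q$.

Now take $p=\frac12-\epsilon$ with $\epsilon=\frac12\min\{1,\sqrt{\ln(q/4)/n}\}$. The likelihood ratio of the sample, relative to $p=1/2$, has second moment $(1+4\epsilon^2)^n\le q/4$. Weights lie in $[0,1]$, so the Cauchy–Schwarz inequality gives
$$u_n(p)^2\le u_n(1/2)\cdot q/4\le1/4.$$
Hence $R_M(n)\ge p+\epsilon/2$. ∎

Call a learner *proper* for a class if its predictors are supported on that class. The next obstruction holds even if monotonicity is waived on the first $k$ examples.

**Theorem 6.2.** For every $k\ge0$ there is a class of binary classifiers, of VC dimension at most $k+1$, with the following property. If a proper learner is monotone for all $n\ge k$, then for some $D$ its expected risk exceeds the best risk in the class by $1/2$ at every $n\ge k$.

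*Proof.* For each real polynomial $\theta$ of degree at most $k$, let $h_\theta$ be the indicator of its graph in $[0,1]\times\mathbb R$. Any $k+1$ points of a graph determine it, so no $k+2$ points are shattered.

Let $x=(t,\theta(t))$ with $t$ uniform, and let $y\sim\mathrm{Bern}(p)$ independently. Then $h_\theta$ has risk $1-p$, and every other member of the class has risk $p$. Let $u_n(p)$ be the learner's expected weight on $h_\theta$.

Take $p=1/4$, and draw the coefficients of $\theta$ from a standard Gaussian. Given $k$ examples, the conditional law of $\theta$ has no atoms, whereas the learner's predictor has at most countably many. Hence $u_k(1/4)=0$ for almost every $\theta$. Fix such a $\theta$.

Monotonicity forces $u_n(1/4)=0$ for all $n\ge k$. The laws of the sample under $p=1/4$ and $p=3/4$ have the same null sets, so $u_n(3/4)=0$ as well. At $p=3/4$ the learner therefore has risk $3/4$, while $h_\theta$ has risk $1/4$. ∎

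We can also regard the members of this class as the predictions of a problem without features, whose outcomes are labeled points. Every learner for that problem is proper. We obtain a bounded supervised loss for which empirical risk minimization converges at rate $O(n^{-1/2})$, but no monotone learner is consistent. Boundedness of the loss alone is thus not enough for a conversion.

Finally, strong monotonicity rules out the optimal agnostic rate, even for two hypotheses.

**Theorem 6.3.** Consider binary classification without features. Every strongly monotone learner $M$ satisfies
$$\sqrt n\,\sup_D\big(R_M(n)-\min_hL(h)\big)\to\infty.$$

*Proof.* Let $W_n$ be the weight on label $1$ after $n$ examples, and let $y\sim\mathrm{Bern}(p)$. After any history, the expected change in this weight is nonnegative for $p>1/2$ and nonpositive for $p<1/2$. It is continuous in $p$, so it vanishes at $p=1/2$. Under fair labels, $W_n$ is therefore a bounded martingale and converges in mean square.

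Fix $a>0$. For large $n$, let $\mathbb E_\pm$ denote expectation under $p=(1\pm a/\sqrt n)/2$. The likelihood ratio of $n$ examples has second moment at most $e^{a^2}$. For $k\le n$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\pm|W_n-W_k|\le e^{a^2/2}\big(\mathbb E_{1/2}(W_n-W_k)^2\big)^{1/2}.$$
For fixed $k$, we have $\mathbb E_\pm W_k\to\mathbb E_{1/2}W_k=W_0$ as $n\to\infty$. Letting first $n$ and then $k$ grow shows that $\mathbb E_\pm W_n\to W_0$.

The two excess risks are $(a/\sqrt n)(1-\mathbb E_+W_n)$ and $(a/\sqrt n)\,\mathbb E_-W_n$. The larger is at least $(a/2-o(1))/\sqrt n$, and $a$ was arbitrary. ∎

## 7 Conclusion and Open Questions

The affine update that makes wagering truthful also makes learning monotone. It gives a black-box conversion for bounded losses with discretized predictions, and it shows that monotonicity costs only a constant factor in PAC sample complexity.

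Several questions remain. For a fixed VC class, strong monotonicity costs an unbounded factor in the agnostic rate, but at most $O(\sqrt{\ln n})$, and we do not know the exact order. We have not optimized the dependence on $q$ in Theorem 5.1. Both conversions add a term of order at least $1/n$ to the guarantee, so they do not preserve exponential learning curves. It would also be useful to know what is possible when predictions must be deterministic, or when losses are unbounded and no fixed stake keeps the weights nonnegative.

## Appendix A: Supplementary Material

### A.1 Technical Lemma

The following is a standard consequence of the Chernoff–Hoeffding bound.

**Lemma A.1.** Let $\hat\mu$ be the average of $m$ independent, identically distributed $[0,1]$-valued variables with mean $\mu$. For every $t\ge0$,
$$\Pr\big(|\sqrt{m\hat\mu}-\sqrt{m\mu}|>t\big)\le2e^{-t^2}.$$

*Proof.* Let $\mathrm{kl}$ denote the Bernoulli relative entropy. By [10, Theorem 1], $\Pr(\hat\mu\ge a)\le e^{-m\,\mathrm{kl}(a,\mu)}$ for $a\in[\mu,1]$, and the same bound holds for $\Pr(\hat\mu\le a)$ when $a\in[0,\mu]$.

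Let $F=\sqrt{a\mu}+\sqrt{(1-a)(1-\mu)}$. By Jensen's inequality, $\mathrm{kl}(a,\mu)\ge-2\ln F$. Moreover,
$$-2\ln F\ge2(1-F)=(\sqrt a-\sqrt\mu)^2+(\sqrt{1-a}-\sqrt{1-\mu})^2\ge(\sqrt a-\sqrt\mu)^2.$$
Apply the two tail bounds with $\sqrt a=\sqrt\mu\pm t/\sqrt m$. If this value lies outside $[0,1]$, the corresponding tail is empty. ∎

### A.2 Proof of Corollary 3.1

Fix a countable dense set $\mathcal V_0$ of predictions, and a countable algebra $\mathcal F$ that generates the Borel sets of the feature space. Let $H_0$ consist of the hypotheses that take finitely many values, all in $\mathcal V_0$, each on a set in $\mathcal F$. This class is countable.

Fix $D$ and a hypothesis $h$. Replacing $h(x)$ by the nearest of the first $j$ elements of $\mathcal V_0$ gives hypotheses $h_j$ that converge to $h$ pointwise. By continuity of the loss and dominated convergence, $L(h_j)\to L(h)$.

Each level set of $h_j$ can be approximated arbitrarily well in $D$-probability by a set in $\mathcal F$. Some member of $H_0$ therefore agrees with $h_j$ outside a set of arbitrarily small probability. Since the loss is bounded, the infimum of the risk over $H_0$ is the Bayes risk.

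Apply Theorem 3.1 to $H_0$, with any positive initial weights and $\eta_t=1/(2\sqrt t)$. For each fixed expert the error term is $O(\ln n/\sqrt n)$, so the curve converges to that infimum. ∎
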